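\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Regularization and backward stable solution of symmetric eigenvalue
problems with few eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real symmetric eigenvalue problem $A(v)v=\lambda v$ can have infinitely many
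eigenpairs and arbitrarily large condition numbers. We show that an arbitrarily
small perturbation removes both difficulties, with polynomial bounds when the
number $m$ of nonlinear terms is fixed. Let the coefficient functions be scaling
invariant, continuously differentiable and $L$-Lipschitz on the unit sphere,
$L\ge1$, and let the nonlinear part be scaled to unit size. After adding a
suitable constant symmetric matrix of spectral norm at most $\varepsilon\le1$,
the number of real eigenpairs and all their absolute condition numbers are at
most $(2nL/\varepsilon)^{O(m)}$. On the lowest $k$ eigenvalue branches the bound
can be made independent of the dimension $n$. A randomized algorithm
approximates all these eigenpairs of the perturbed problem to accuracy $\tau$.
In exact arithmetic and with probability at least $1/2$, the number of linear
eigenvalue problems it solves is at most the same bound times $\log(1/\tau)$.
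The exponent must grow linearly with $m$, and without a perturbation
exponentially many function evaluations are needed even for $m=1$. For general
continuously differentiable nonlinearities, we also bound the expected number
and conditioning of the eigenpairs under a symmetric Gaussian perturbation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Three facts make the linear symmetric eigenvalue problem a model problem of
numerical linear algebra: it has only $n$ eigenvalues, they are perfectly
conditioned, and all of them can be computed with a small backward error at
polynomial cost. We ask how much of this survives for eigenvalue problems with
eigenvector nonlinearities (NEPv),
\begin{equation}\label{eq:nepv}
A(v)v=\lambda v,\qquad \lambda\in\R,\quad v\in\R^n,\quad \|v\|=1 .
\end{equation}
Throughout, $n\ge2$, and $A$ is a continuously differentiable map from
$\R^n\setminus\{0\}$ to the real symmetric matrices with $A(\alpha v)=A(v)$ for
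$\alpha\ne0$. We identify $v$ and $-v$. An eigenpair lies on \emph{branch} $k$
if $\lambda$ is the $k$th smallest eigenvalue of $A(v)$. Self-consistent field
calculations usually ask for branch $1$.

Our main results concern problems with $m\ge1$ nonlinear terms,
\begin{equation}\label{eq:terms}
A(v)=A_0+\sum_{i=1}^m f_i(v)A_i ,
\end{equation}
where the $A_i$ are symmetric and $f=(f_1,\dots,f_m)$ is scaling invariant and
continuously differentiable. Writing $|\cdot|$ for the maximum norm on $\R^m$,
we scale the problem so that, for unit vectors $v,v'$ and some $L\ge1$,
\begin{equation}\label{eq:scaling}
\sum_{i=1}^m\|A_i\|\le1,\qquad |f(v)|\le1,\qquad |f(v)-f(v')|\le L\|v-v'\| .
\end{equation}
We assume no bound on $A_0$, no spectral gap, no variational principle and no
algebraic form for $f$.

Lithell, Janssens, Jarlebring, Meerbergen and Michiels \cite{source} determined
the condition numbers and backward errors of \eqref{eq:nepv}. They showed that
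symmetry gives no protection. Eigenvalues can be exponentially ill conditioned,
and a single nonlinear term can produce a bifurcation with infinite condition
number. They also remarked that the backward error of an eigenvalue alone seems
intractable, and proposed the study of pseudospectra. These findings concern
one fixed problem, whereas a backward stable method may solve any nearby
problem. The question for such methods is therefore whether bad problems can
fill a whole neighborhood.

For fixed $m$ they cannot. Given $1\le k\le n$ and $0<\varepsilon\le1$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2L}{\varepsilon}\,
\min\bigl\{n,\;k\lceil22/\varepsilon\rceil^m\bigr\}.
\end{equation}
Under \eqref{eq:terms} and \eqref{eq:scaling}, we construct a random symmetric
matrix $E$ with $\|E\|\le\varepsilon$ for which the following hold with
probability at least $1/2$.
\begin{itemize}
\item The problem with matrix $A(v)+E$ has at most $\Lambda^{O(m)}$ eigenpairs
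on the branches $1,\dots,k$. All of them are simple, with absolute eigenvalue
and eigenvector condition numbers at most $\Lambda^{O(m)}$
(Theorem~\ref{thm:regular}).
\item In exact arithmetic, all of them are found to accuracy $\tau$ using
$\Lambda^{O(m)}\log(1/\tau)$ evaluations of $f$ and linear symmetric eigenvalue
problems (Theorem~\ref{thm:algorithm}).
\end{itemize}
For fixed $m$ these bounds are polynomial, and for fixed $k$ they stay bounded
as $n$ and $\|A_0\|$ grow.

We also treat general $A$ under a symmetric Gaussian perturbation with entries
of size $\sigma$. Theorem~\ref{thm:gauss} bounds the expected number of
eigenpairs on each branch, and the sum of their eigenvalue condition numbers, in
terms of two measures of the nonlinearity relative to $\sigma$. These bounds
have no further dependence on $n$. Theorem~\ref{thm:tail} shows that, for every
$A$, superpolynomially ill conditioned eigenvectors make up a negligible share
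of the expected number of eigenpairs.

Earlier quantitative theory for the NEPv, such as \cite{CZBL,CJB}, assumes a
spectral gap that dominates the nonlinearity. Methods that aim at all or many
eigenpairs use algebraic structure, through linearization \cite{CJMU,JMM},
conversion to an eigenvalue nonlinearity \cite{JL}, or contour integration
\cite{CMT}. We know of no earlier polynomial bound on the conditioning of all
eigenpairs of a nearby problem, or on the cost of finding them, for general $f$.
For linear nonsymmetric problems, regularization by a small perturbation was
proposed by Davies \cite{Davies} and developed in \cite{BKMS,BGKS}; see also
\cite{ABBCS}. That work is our model. It can rely on there being at most $n$
eigenvalues, while here their number must be controlled as well.

Several tools are borrowed. Lemma~\ref{lem:KR} is a Kac--Rice formula of the
kind used in \cite{ABC,ABBCS}. In \cite{GLRSZ}, such a formula is used to count
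critical points of a Gaussian quadratic form plus a weak on-site potential.
Lemma~\ref{lem:minors} is a determinant-weighted relative of the resolvent
bounds in \cite{SST,APSSS}, which also pass from one vector to a matrix norm by
averaging. Subspaces spanned by eigenvectors at sampled parameters come from
reduced basis methods \cite{SK}. Treating $f(v)$ as the unknown is standard, see
for instance \cite{LWB}, and shifting it at random is in the spirit of
quantitative Sard theory \cite{Yomdin}.

Section~\ref{sec:prelims} collects the counting formula and the estimates for
Gaussian determinants. Section~\ref{sec:cond} treats conditioning, and
Section~\ref{sec:back} the algorithm and its backward error.
Section~\ref{sec:examples} contains an application and two lower bounds, and
Section~\ref{sec:outlook} lists open questions.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms,
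$\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A
symmetric matrix $H$ has eigenvalues $\lambda_1(H)\le\lambda_2(H)\le\cdots$, of
which $\iota(H)$ are negative. The adjugate is denoted by $\adj$, and
$\dist(x,y)=\min\|x\pm y\|$. A GOE matrix $G$ is symmetric with independent
centered normal entries on and above the diagonal, of variance $2$ on it and $1$
above it. Its law is invariant under orthogonal similarity, and $\sigma G$ has
density $\gamma(H)\propto\exp(-\|H\|_F^2/(4\sigma^2))$. The letter $C$ denotes
absolute constants.

\section{Preliminaries}\label{sec:prelims}

Let $J(v)$ be the Jacobian of $v\mapsto A(v)v$. For a unit vector $v$, choose
$V$ so that $[v,V]$ is orthogonal. For a symmetric $H$ with $Hv=\lambda v$, put
\begin{equation}\label{eq:SRK}
\begin{aligned}
S&=V\T(H-\lambda I)V,& R&=V\T(J(v)-A(v))V,\\
K&=S+R,& c&=V\T(J(v)-A(v))\T v .
\end{aligned}
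\end{equation}
Suppose that $H=A(v)+E$ with $E$ constant, so that $(\lambda,v)$ is an eigenpair
of the perturbed problem. In the basis $[v,V]$, the matrix $J(v)+E-\lambda I$
equals $\bigl[\begin{smallmatrix}0&c\T\\0&K\end{smallmatrix}\bigr]$. The
eigenpair is thus \emph{simple} in the sense of \cite{source} exactly when $K$
is invertible, and the left eigenvector is then $u=v-VK^{-\mathrm T}c$. By
\cite[Section~3]{source}, the absolute condition numbers for constant symmetric
perturbations in the spectral norm are
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\frac{\|u\|}{|u\T v|}=\sqrt{1+\|K^{-\mathrm T}c\|^2},
\qquad \kappa(v)=\|K^{-1}\| .
\end{equation}
The weighted and relative versions in \cite{source} differ from these by
explicit scalar factors.

Sums over eigenpairs will be written as integrals over
\[
\mathcal I=\{(v,H):\ v\in\R\mathrm P^{n-1},\ H=H\T,\ V\T Hv=0\}.
\]
This is a vector bundle over projective space, of dimension $n(n+1)/2$. We give
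it the measure $d\omega=2^{(n-1)/2}\,dH\,dv$. Lebesgue measures on spaces of
matrices refer to the Frobenius norm.

\begin{lemma}\label{lem:KR}
For nonnegative Borel functions $\psi$ on $\mathcal I$ and $\chi$ on the
symmetric matrices,
\begin{equation}\label{eq:KR}
\int\chi(E)\sum_v\psi(v,A(v)+E)\,dE
=\int_{\mathcal I}\psi(v,H)\,|\det K|\,\chi(H-A(v))\,d\omega ,
\end{equation}
where $v$ runs over the eigenvectors of the problem with matrix $A(v)+E$. For
almost every $E$, both $K$ and $S$ are invertible at all eigenpairs.
\end{lemma}

\begin{proof}
The eigenvectors correspond to the preimages of $E$ under the $C^1$ map
$(v,H)\mapsto H-A(v)$. On a fiber this map is a translation. Along a curve in
$\mathcal I$ with $\dot v=Vy$, differentiating $Hv=\lambda v$ gives
$V\T\dot Hv=-Sy$, while $V\T\dot Av=Ry$. The orthogonal complement of the fiber
consists of the matrices $Vzv\T+vz\T V\T$, which have Frobenius norm
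$\sqrt2\|z\|$. The component of $\dot H-\dot A$ in this complement has $z=-Ky$.
Hence the Jacobian with respect to $dH\,dv$ is $2^{(n-1)/2}|\det K|$, and
\eqref{eq:KR} is the area formula \cite[Section~3.2]{Federer}. For the last
claim, take $\psi=\one\{\det K\det S=0\}$ and note that $\det S=0$ defines a
null subset of each fiber.
\end{proof}

\begin{remark}[The law on a fiber]\label{rem:fiber}
For $\chi=\gamma$, the left side of \eqref{eq:KR} is an expectation over
$E=\sigma G$. On the fiber over $v$, the measure $\gamma(H-A(v))\,dH$ is a
multiple of a Gaussian law. Under this law and conditionally on $\lambda$, the
matrix $S$ is a fixed symmetric matrix plus $\sigma$ times a GOE matrix of order
$n-1$, and $R,c$ are fixed. Inequalities between expectations for such matrices
can therefore be integrated over $\mathcal I$.
\end{remark}

For an index set $T$, let $S_{-T}$ be $S$ with the rows and columns in $T$
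deleted. The empty determinant is $1$.

\begin{lemma}\label{lem:minors}
Let $S=B+\sigma G$, with $B$ a fixed real matrix, $\sigma>0$ and $G$ a GOE
matrix. Let $P$ project onto the first $d$ coordinates, and let $\Ex'$ denote
expectation conditional on $S_{-\{1,\dots,d\}}$. For $T\subset\{1,\dots,d\}$ and
$w\ge0$,
\begin{align}
\sigma^{\#T}\,\Ex'|\det S_{-T}|&\le\Ex'|\det S|,\label{eq:minor}\\
\Ex'|\det(S+\ii wP)|&\le(1+w/\sigma)^d\,\Ex'|\det S|.\label{eq:detc}
\end{align}
If $B$ is symmetric, then also
\begin{equation}\label{eq:adjc}
\sigma\,\Ex'\|\adj(S+\ii\sigma P)P\|\le d\,2^d\,\Ex'|\det S| .
\end{equation}
\end{lemma}

\begin{proof}
The determinant is affine in $S_{jj}$ with slope $\det S_{-\{j\}}$. Averaging
its modulus over $S_{jj}$ alone gives at least
$(2\sigma/\sqrt\pi)|\det S_{-\{j\}}|$. Iteration proves \eqref{eq:minor}, and
the expansion $\det(S+\ii wP)=\sum_T(\ii w)^{\#T}\det S_{-T}$ then gives
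\eqref{eq:detc}.

Let $B$ be symmetric and fix $S_{-\{j\}}$. Then $\det S=q(g)$ is a polynomial
of degree at most two in the standard normal vector $g$ that generates row and
column $j$, and $\|\nabla q\|\ge\sqrt2\,\sigma\|\adj(S)e_j\|$. We use a Gaussian
rotation, as in \cite{Kane}. If $g'$ is an independent copy of $g$, then
$p(\theta)=q(g\cos\theta+g'\sin\theta)$ is a trigonometric polynomial of degree
at most two. The $L^1$ Bernstein inequality \cite[Chapter~X]{Zygmund} gives
$\int_0^{2\pi}|p'|\le2\int_0^{2\pi}|p|$. Taking expectations yields
$\sqrt{2/\pi}\,\Ex\|\nabla q\|\le2\,\Ex|q|$. Thus, for $j\le d$,
\[
\sigma\,\Ex'\|\adj(S)e_j\|\le2\,\Ex'|\det S| .
\]
The same holds for $S_{-T}$ if $j\notin T$. With vectors padded by zeros,
\[
\adj(S+\ii\sigma P)e_j=\sum_{T\subset\{1,\dots,d\}\setminus\{j\}}
(\ii\sigma)^{\#T}\adj(S_{-T})e_j .
\]
By \eqref{eq:minor}, each of these $2^{d-1}$ terms has expected norm at most
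$(2/\sigma)\Ex'|\det S|$. Summing over $j\le d$ proves \eqref{eq:adjc}.
\end{proof}

We measure how crowded the spectrum of a symmetric matrix is near its $l$th
eigenvalue by
\[
\phi_l(H;w)=\prod_{j\ne l}\max\Bigl\{1,\frac{w}{|\lambda_j(H)-\lambda_l(H)|}\Bigr\}
\in[1,\infty].
\]

\begin{lemma}\label{lem:gaps}
If $B$ is symmetric and $G$ is a GOE matrix, both of order $d$, then
$\Ex\sum_l\phi_l(B+\sigma G;\sigma/d)\le ed$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. Otherwise apply Lemma~\ref{lem:KR} to the constant
function $A=B$, for which $K=S$. At the $l$th eigenvector,
$\phi_l(H;w)\le|\det(S+\ii wI)|/|\det S|$. By \eqref{eq:detc} and
Remark~\ref{rem:fiber}, the expected sum is at most $(1+w/\sigma)^{d-1}$ times
the number $d$ of eigenvectors. Take $w=\sigma/d$.
\end{proof}

\section{Conditioning}\label{sec:cond}

We first perturb an arbitrary problem by a GOE matrix. For problems of the form
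\eqref{eq:terms} we then design a perturbation whose spectral norm is small
uniformly in $n$.

\subsection{Gaussian perturbations of a general problem}

The right side of \eqref{eq:KR} differs from its linear counterpart in two ways:
the density is centered at a moving point $A(v)$, and $\det K$ replaces
$\det S$. We introduce a factor for each.

\begin{definition}\label{def:Gamma}
Let $\nu=\max_{\|v\|=1}\|J(v)-A(v)\|_*$, and let $m\ge1$ be an integer bounding
the rank of $J(v)-A(v)$ for all $v$. For $\sigma>0$, put
\[
W=\int\max_{\|v\|=1}\gamma(H-A(v))\,dH,\qquad
\Gamma=W\Bigl(1+\frac{28\nu}{m\sigma}\Bigr)^m\le We^{28\nu/\sigma}.
\]
\end{definition}

The choice $m=n$ is always allowed, and so is the number of terms in
\eqref{eq:terms}. The quantity $W$ is the Wills functional of the rescaled range
of $A$. The inequality of McMullen and Vitale \cite{McMullen,Vitale} states that
$\Ex\exp\sup_x(g\T x-\|x\|^2/2)\le\exp\Ex\sup_xg\T x$, where $g$ is standard
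normal and $x$ ranges over a bounded set. In our normalization it reads
\begin{equation}\label{eq:Wills}
W\le\exp\Bigl(\frac1{2\sigma}\,\Ex\max_{\|v\|=1}\tr(GA(v))\Bigr).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $S=B+\sigma G$ with $B$ symmetric. Let $R$ be a fixed real matrix of rank at
most $m$ with $\|R\|_*\le\nu$, and let $\varphi$ be a fixed unit vector. For an
integer $j$, put
\[
D_p=\Ex\bigl[|\det S|\,\one\{|\iota(S)-j|\le p\}\bigr],\qquad
\alpha_r=\binom mr\Bigl(\frac{\nu}{m\sigma}\Bigr)^r .
\]
Then
\begin{align*}
\Ex\bigl[|\det(S+R)|\,\one\{\iota(S)=j\}\bigr]
&\le\sum_{r=0}^m\alpha_r\,4^rD_{2r},\\
\sigma\,\Ex\bigl[\|\adj(S+R)\T\varphi\|\,\one\{\iota(S)=j\}\bigr]
&\le\sum_{r=0}^m\alpha_r\,(2r+1)2^{2r+1}D_{2r+1}.
\end{align*}
\end{lemma}

\begin{proof}
Let $R=\sum_is_ia_ib_i\T$ be a singular value decomposition. For an index set
$T$ of size $r$, let $s_T=\prod_{i\in T}s_i$, and let $a_T,b_T$ be the matrices
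with the corresponding columns. Almost surely $S$ is invertible, and expansion
in principal minors gives
\begin{align}
\det(S+R)&=\sum_Ts_T\det S\,\det(a_T\T S^{-1}b_T),\label{eq:exp1}\\
\varphi\T\adj(S+R)z&=\sum_Ts_T\det S\,
\det\bigl([a_T,z]\T S^{-1}[b_T,\varphi]\bigr).\label{eq:exp2}
\end{align}
For the second identity, note that its left side is
$\det(S+R+z\varphi\T)-\det(S+R)$.

Fix $T$ and consider the term in \eqref{eq:exp2}, with $\|z\|=1$. Let $U$ be an
orthonormal basis of the span of $a_T,b_T,\varphi$. It has $d\le2r+1$ columns.
Put
\[
P=UU\T,\quad X=U\T S^{-1}U,\quad M=I+\ii\sigma X,\quad \hat S=S+\ii\sigma P .
\]
Then $\det\hat S=\det S\det M$ and $S^{-1}U=\hat S^{-1}UM$. Since $X$ is real
symmetric, all singular values of $M$ are at least one, and
$U\T\hat S^{-1}U=XM^{-1}$ has norm at most $1/\sigma$. Now factor
\[
[a_T,z]\T S^{-1}[b_T,\varphi]
=\bigl([a_T,z]\T\hat S^{-1}U\bigr)\,M\,\bigl(U\T[b_T,\varphi]\bigr).
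\]
The first factor has $r$ rows of norm at most $1/\sigma$ and one of norm at most
$\|\hat S^{-1}P\|$. The last factor has unit columns. Every compound matrix of
$M$ has norm at most $|\det M|$. By the Cauchy--Binet formula and Hadamard's
inequality, the term in \eqref{eq:exp2} has modulus at most
$s_T\sigma^{-r}\|\adj(\hat S)P\|$, uniformly in $z$. Omitting $z$ and $\varphi$,
the same argument bounds the term in \eqref{eq:exp1} by
$s_T\sigma^{-r}|\det\hat S|$, now with $d\le2r$.

Let $S'$ be the compression of $S$ to the kernel of $P$. By interlacing,
\[
\{\iota(S)=j\}\subset\{j-d\le\iota(S')\le j\}\subset\{|\iota(S)-j|\le d\}.
\]
On the middle event, apply \eqref{eq:detc} or \eqref{eq:adjc} conditionally on
$S'$, as orthogonal invariance permits. Finally, Maclaurin's inequality gives
$\sum_{\#T=r}s_T\sigma^{-r}\le\alpha_r$.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $A$ be as in \eqref{eq:nepv}, let $G$ be a GOE matrix and let $\sigma>0$.
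Almost surely all eigenpairs of the problem with matrix $A(v)+\sigma G$ are
simple. For each $k$, the set $\mathcal E_k$ of its eigenpairs on branch $k$
satisfies
\[
\Ex\,\#\mathcal E_k\le\Gamma,\qquad
\Ex\sum_{\mathcal E_k}\kappa(\lambda)\le\Bigl(1+\frac{6\nu}{\sigma}\Bigr)\Gamma,
\qquad
\Ex\sum_{\mathcal E_k}\kappa(v)\le\frac{8\sqrt n}{\sigma}\,\Gamma .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:KR}, almost surely all eigenpairs are simple and branch $k$
is characterized by $\iota(S)=k-1$. Let $\bar\gamma(H)=\max_v\gamma(H-A(v))$.
For $0\le j\le n-1$,
\begin{equation}\label{eq:envelope}
\int_{\{\iota(S)=j\}}|\det S|\,\gamma(H-A(v))\,d\omega
\le\int_{\{\iota(S)=j\}}|\det S|\,\bar\gamma(H)\,d\omega=W .
\end{equation}
The equality is \eqref{eq:KR} for the linear problem $A=0$ with
$\chi=\bar\gamma$, since almost every matrix has exactly one eigenvector on each
branch.

Integrate the inequalities of Lemma~\ref{lem:compare} as in
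Remark~\ref{rem:fiber}. By \eqref{eq:envelope}, $D_p$ contributes at most
$(2p+1)W$. We have
\[
(4r+1)4^r\le28^r,\qquad (4r+3)(2r+1)2^{2r+1}\le6\cdot28^r,\qquad
W\sum_r\alpha_r28^r=\Gamma .
\]
Hence \eqref{eq:KR} gives $\Ex\,\#\mathcal E_k\le\Gamma$ and
\begin{equation}\label{eq:onevector}
\Ex\sum_{\mathcal E_k}\|K^{-\mathrm T}\varphi\|\le6\Gamma/\sigma
\end{equation}
for any unit vector $\varphi$ depending measurably on $v$. The bound on
$\kappa(\lambda)$ follows from \eqref{eq:kappa} and $\|c\|\le\nu$. For a
standard normal $g\in\R^{n-1}$ we have
$\|K^{-1}\|\le\sqrt{\pi/2}\,\Ex_g\|K^{-\mathrm T}g\|$ and $\Ex\|g\|\le\sqrt n$.
So \eqref{eq:onevector} also gives the bound on $\kappa(v)$.
\end{proof}

\begin{remark}[Special cases]
For a linear problem $\Gamma=1$, and the first two bounds are equalities. Under
\eqref{eq:terms} and \eqref{eq:scaling} we have $\nu\le mL$. If also
$\|A(v)-A_0\|_F\le M$, then the range of $A$ lies in a cube of side $2M$ and
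dimension at most $m$. Integrating coordinate by coordinate gives
$\Gamma\le(1+M/\sigma)^m(1+28L/\sigma)^m$.
\end{remark}

When $\Gamma$ is large there may be many eigenpairs, as well as some badly
conditioned ones. The next result limits the share of the latter. It applies in
particular to the exponentially ill conditioned example of
\cite[Section~5.1]{source}, which has $n-1$ nonlinear terms.

\begin{theorem}\label{thm:tail}
In the setting of Theorem~\ref{thm:gauss}, let $\mathcal E$ be the set of all
eigenpairs. For every $t>0$,
\[
\Ex\,\#\{(\lambda,v)\in\mathcal E:\ \kappa(v)>t\}
\le\frac{25n^4}{\sigma^2t^2}\;\Ex\,\#\mathcal E .
\]
\end{theorem}

\begin{proof}
Let $K=B+\sigma G$ have order $n-1$, with $B$ any real matrix. Put $X=K^{-1}$,
and let $Q$ be the law of $K$ reweighted by $|\det K|/\Ex|\det K|$. By
Lemma~\ref{lem:KR} and Remark~\ref{rem:fiber}, it suffices to prove
$Q(\|X\|>5nt)\le n^2/(\sigma t)^2$.

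We have $\det K=\zeta\det K_{-\{1\}}$ with $\zeta=1/X_{11}$. Given all entries
except $K_{11}$, the variable $\zeta$ is normal with variance $2\sigma^2$. Thus
$\Ex[|\zeta|\one\{|\zeta|<1/t\}]\le1/(2\sqrt\pi\sigma t^2)$ and
$\Ex|\zeta|\ge2\sigma/\sqrt\pi$, both conditionally. By orthogonal invariance,
$Q(|z\T Xz|>t)\le1/(2\sigma t)^2$ for each unit vector $z$. Jacobi's identity
for complementary minors, \eqref{eq:minor} and Markov's inequality give
$Q(|X_{ii}X_{jj}-X_{ij}X_{ji}|>t^2)\le1/(\sigma t)^2$.

Use these bounds for all $i<j$, with $z=e_i$ for every $i$ and
$z=(e_i+e_j)/\sqrt2$. Outside an event of probability at most $n^2/(\sigma t)^2$,
we get $|X_{ii}|\le t$, $|X_{ij}+X_{ji}|\le4t$ and $|X_{ij}X_{ji}|\le2t^2$.
Every entry of $X$ then has modulus at most $5t$.
\end{proof}

\subsection{Regularization independent of the dimension}\label{sec:regular}

The matrix $\sigma G$ has spectral norm of order $\sigma\sqrt n$, so the
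dimension reenters Theorem~\ref{thm:gauss} when this norm is prescribed. To
avoid this, we lower the spectrum on a small subspace and randomize only there.
From here to the end of Section~\ref{sec:back}, assume \eqref{eq:terms} and
\eqref{eq:scaling}, and fix $1\le k\le n$ and $0<\varepsilon\le1$.

\begin{definition}\label{def:E}
Let $\delta=\varepsilon/11$, $\cC=[-2,2]^m$ and $B(\mu)=A_0+\sum_i\mu_iA_i$.
Take a grid of $\lceil2/\delta\rceil^m$ points that comes within $\delta$ of
every point of $\cC$. At each grid point, take orthonormal eigenvectors for the
$k$ smallest eigenvalues of $B(\mu)$. Let $U\in\R^{n\times d}$ be an orthonormal
basis of the span of all these vectors, and put
\[
\sigma=\frac{\delta}{2d},\qquad w=\frac{\sigma}{49d}.
\]
Independently, let $G$ be a GOE matrix of order $d$ conditioned on
$\|G\|_F\le2d$, let $t$ be uniform on $[8\delta,9\delta]$, and let $\xi$ be
uniform on $[-\delta,\delta]^m$. Define
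\[
E=U(\sigma G-tI)U\T+\sum_{i=1}^m\xi_iA_i,\qquad \tilde A(v)=A(v)+E .
\]
\end{definition}

Then $\|E\|\le\varepsilon$, and $k\le d$. Each of $d$, $L$, $1/\delta$ and $1/w$
is at most $\Lambda^C$. Since $\Ex\|G\|_F^2=d(d+1)$ before conditioning, the
conditioning event has probability at least $1/2$. We can write
\[
\tilde A(v)=H(f(v)+\xi),\qquad H(\mu)=B(\mu)+U(\sigma G-tI)U\T ,
\]
and $\|H(\mu)-H(\mu')\|\le|\mu-\mu'|$. Abbreviate
$\lambda_l(\mu)=\lambda_l(H(\mu))$. Call an index $l$ \emph{low} at $\mu$ if
$\lambda_l(\mu)\le\lambda_k(\mu)+\delta$, and put
\[
\Phi(\mu)=\sum_{l\text{ low}}\phi_l(H(\mu);w).
\]
This function does not depend on $\xi$. It will control the number of
eigenpairs, their conditioning and the cost of finding them.

\begin{lemma}\label{lem:Phi}
For every $\mu\in\cC$ there are at most $d$ low indices, and
$\Ex\,\Phi(\mu)\le1600d^2$.
\end{lemma}

\begin{proof}
Let $\bar B$ be the value of $B$ at a grid point within $\delta$ of $\mu$, and
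let $\theta=\lambda_k(\bar B)$. Displaying the dependence on $t$, write
\[
H_t=H(\mu)=\bar B+\Delta+U(\sigma G-tI)U\T,\qquad \|\Delta\|\le\delta .
\]
The range of $U$ contains the first $k$ eigenvectors of $\bar B$. The
compression of $H_t$ to its orthogonal complement is therefore at least
$(\theta-\delta)I$, and $\lambda_j(H_t)\ge\theta-\delta$ for $j>d$. For $l\le k$
and $t\in[8\delta,9\delta]$, the min-max principle gives
$-11\delta\le\lambda_l(H_t)-\lambda_l(\bar B)\le-6\delta$. Hence every low index
satisfies
\[
\lambda_l(H_t)\in I_l:=\lambda_{\min\{l,k\}}(\bar B)+[-11\delta,-5\delta],
\qquad l\le d .
\]

We next show that these eigenvalues move with $t$ at a definite speed. Let
$t'\in[7\delta,10\delta]$ and $H_{t'}v=\lambda v$, with $\|v\|=1$ and
$\lambda\le\theta-3\delta$. Put $p=\|U\T v\|$. The component of $v$ along the
last $n-k$ eigenvectors of $\bar B$ has norm at least $1-p$, so
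\[
3\delta(1-p)\le\|(\bar B-\lambda I)v\|\le\delta+11\delta p .
\]
Thus $p\ge1/7$. Each function $t'\mapsto\lambda_j(H_{t'})$ is continuous and
piecewise analytic, with derivative $-\|U\T v\|^2$ for a corresponding unit
eigenvector $v$. Its slope lies in $[-1,0]$. On $[7\delta,10\delta]$, the slope
is at most $-1/49$ wherever the value is at most $\theta-3\delta$.

For $\lambda<\theta-\delta$, eliminate from $H_{t'}-\lambda I$ the positive
definite block belonging to the complement of the range of $U$. The Schur
complement has the form $T(\lambda)-t'I$, where
$T(\lambda)=T_0(\lambda)+\sigma G$ has order $d$ and $T_0(\lambda)$ is symmetric
and not random. By Sylvester's law of inertia, for $j\le d$,
\begin{equation}\label{eq:inertia}
\lambda_j(H_{t'})=\lambda\quad\Longleftrightarrow\quad\lambda_j(T(\lambda))=t'.
\end{equation}

Suppose that $t\in[8\delta,9\delta]$, $\lambda=\lambda_l(H_t)\in I_l$ and
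$g=|\lambda_j(H_t)-\lambda|<w$. Then $j\le d$, and
$\lambda_j(H_{t'})\le\theta-3\delta$ whenever $|t'-t|\le\delta$. As
$49w\le\delta$, the slope bound provides a $t'$ with $|t'-t|\le49g$ and
$\lambda_j(H_{t'})=\lambda$. By \eqref{eq:inertia}, the $j$th and $l$th
eigenvalues of $T(\lambda)$ differ by at most $49g$. Consequently
$\phi_l(H_t;w)\le\phi_l(T(\lambda);\sigma/d)$. Changing variables from $t$ to
$\lambda$ gives
\[
\frac1\delta\int_{8\delta}^{9\delta}\phi_l(H_t;w)\,\one\{l\text{ low}\}\,dt
\le\frac{49}{\delta}\int_{I_l}\phi_l(T(\lambda);\sigma/d)\,d\lambda .
\]
By Lemma~\ref{lem:gaps}, the last integrand has expectation at most $2ed$, where
the factor $2$ accounts for the conditioning of $G$. Summing over $l\le d$ gives
$\Ex\,\Phi(\mu)\le49\cdot6\cdot2e\,d^2\le1600d^2$.
\end{proof}

We first use $\Phi$ to count approximate eigenvectors.

\begin{definition}
The residual of a unit vector $x$ on the lowest $k$ branches is
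\[
r(x)=\min_{l\le k}\bigl\|\tilde A(x)x-\lambda_l(\tilde A(x))x\bigr\| .
\]
Let $\beta=42d/w$. For $\eta>0$, let $\mathcal N(\eta)$ be the largest size of a
set of unit vectors with $r\le\eta$ whose mutual distances, measured by $\dist$,
exceed $2\beta\eta$.
\end{definition}

The zeros of $r$ are the eigenvectors of the perturbed problem on the branches
$1,\dots,k$. We shall use repeatedly that, for unit $x$,
\begin{equation}\label{eq:lip}
\mu\mapsto\|H(\mu)x-\lambda_l(\mu)x\|\quad\text{is $2$-Lipschitz.}
\end{equation}

\begin{lemma}\label{lem:packing}
For $0<\eta\le\delta/6$,
\[
\Ex\,\mathcal N(\eta)\le1600d^2\Bigl(\frac{2(1+L\beta)}{\delta}\Bigr)^m
\le\Lambda^{Cm}.
\]
Moreover, almost surely $\lambda$ is a simple eigenvalue of the matrix
$\tilde A(v)$ at every eigenpair $(\lambda,v)$ on the branches $1,\dots,k$.
\end{lemma}

\begin{proof}
Fix $G$ and $t$ with $\int_\cC\Phi<\infty$, which holds almost surely. Let
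$\mu\in\cC$ with $\Phi(\mu)<\infty$, and let $(\lambda_j,q_j)$ be orthonormal
eigenpairs of $H(\mu)$. Put $\alpha=36\sqrt d\,\eta/w$. Let $Y(\mu)$ consist of
the normalizations of the vectors
\begin{equation}\label{eq:net}
q_l+\sum_{j\text{ low},\,j\ne l}y_jq_j,\qquad l\text{ low},\quad
y_j\in\alpha\mathbb Z,\quad|y_j|\le\frac{\alpha w}{3|\lambda_j-\lambda_l|}.
\end{equation}
Since $2\lfloor a\rfloor+1\le\max\{1,3a\}$ for $a\ge0$, we have
$\#Y(\mu)\le\Phi(\mu)$.

We claim that $\dist(x,Y(\mu))\le\beta\eta$ if $r(x)\le\eta$ and
$|\mu-f(x)-\xi|\le\eta$. By \eqref{eq:lip}, $\|H(\mu)x-\lambda x\|\le3\eta$ for
some $\lambda\le\lambda_k$. Write $x=\sum x_jq_j$. The part with indices that
are not low has norm at most $3\eta/\delta\le1/2$. The low coordinate $x_l$ of
largest modulus thus has $|x_l|\ge1/(2\sqrt d)$. For low $j$,
\[
|x_j||\lambda_j-\lambda_l|
\le|x_j||\lambda_j-\lambda|+|x_l||\lambda_l-\lambda|\le6\eta ,
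\]
so $x_j/x_l$ obeys the bound on $y_j$ in \eqref{eq:net}. In $x/x_l$, round the
low coordinates $j\ne l$ toward zero to multiples of $\alpha$, and drop the
coordinates that are not low. The result has the form \eqref{eq:net}, and the
error is at most $\sqrt d\,\alpha+6\sqrt d\,\eta/\delta\le\beta\eta$.
Normalization does not increase distances between vectors of norm at least one.
This proves the claim.

Let $X$ be a set as in the definition of $\mathcal N(\eta)$. The cubes of radius
$\eta$ about the points $f(x)+\xi$, $x\in X$, lie in $\cC$. Let
$\Omega\subset\cC$ be a Borel set containing them. For almost every $\mu$, the
claim assigns a point of $Y(\mu)$ to each $x$ whose cube contains $\mu$, and
these points are distinct because $X$ is separated. Therefore
\[
\#X\le(2\eta)^{-m}\int_\Omega
\#\{y\in Y(\mu):\ |\mu-f(y)-\xi|\le(1+L\beta)\eta\}\,d\mu .
\]
If $\Omega$ does not depend on $\xi$, the average of the right side over $\xi$
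is at most
\begin{equation}\label{eq:average}
\Bigl(\frac{1+L\beta}{2\delta}\Bigr)^m\int_\Omega\Phi(\mu)\,d\mu .
\end{equation}
The first assertion follows from $\Omega=\cC$ and Lemma~\ref{lem:Phi}.

Let $\Sigma$ be the compact set of $\mu\in\cC$ where some $\lambda_l(\mu)$,
$l\le k$, is multiple. It has measure zero, since $\Phi=\infty$ on it. If an
eigenpair violates the second assertion, we may take $X=\{v\}$ and let $\Omega$
be the closed $\eta$-neighborhood of $\Sigma$ in $\cC$. The probability of a
violation, over $\xi$, is thus at most \eqref{eq:average}, which tends to zero
with $\eta$.
\end{proof}

\begin{theorem}\label{thm:regular}
Assume \eqref{eq:terms} and \eqref{eq:scaling}. Let $E$ be as in
Definition~\ref{def:E} and $\Lambda$ as in \eqref{eq:Lambda}. Almost surely the
eigenpairs of the problem with matrix $A(v)+E$ on the branches $1,\dots,k$ are
all simple, and the sum over these eigenpairs satisfies
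\[
\Ex\sum\bigl(\kappa(\lambda)+\kappa(v)\bigr)
\le8000\,Ld^2\Bigl(\frac2\delta\Bigr)^m\Bigl(1+\frac{2L}{w}\Bigr)^{m+1}
\le\Lambda^{Cm}.
\]
In particular, with probability at least $7/8$, their number and all their
condition numbers are at most $8\Lambda^{Cm}$.
\end{theorem}

\begin{proof}
Fix $G$, $t$ and $l\le k$. Let $\Omega_l$ be the set of interior points of $\cC$
where $\lambda_l(\mu)$ is simple, and let $v(\mu)$ be its unit eigenvector.
Since $f$ is even, $g(\mu)=\mu-f(v(\mu))$ is a well-defined $C^1$ map on the
open set $\Omega_l$. By Lemma~\ref{lem:packing}, almost surely the eigenpairs on
branch $l$ correspond bijectively to the solutions of $g(\mu)=\xi$.

Form \eqref{eq:SRK} with $v=v(\mu)$ and $H=H(\mu)$. The matrix
$J(v)-A(v)=[A_1v,\dots,A_mv]f'(v)$ has rank at most $m$ and norm at most $L$.
With $Z=V\T[A_1v,\dots,A_mv]$ and $F=f'(v)V$, we have $R=ZF$ and
$v'(\mu)=-VS^{-1}Z$. Hence
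\[
\det g'=\det(I+FS^{-1}Z)=\det K/\det S .
\]
Almost every $\xi$ is a regular value of $g$, which proves simplicity. By
\eqref{eq:kappa}, $\kappa(\lambda)+\kappa(v)\le1+2L\|K^{-1}\|$. The area formula
now gives
\begin{equation}\label{eq:area}
\Ex_\xi\sum_{g(\mu)=\xi}\bigl(\kappa(\lambda)+\kappa(v)\bigr)
\le(2\delta)^{-m}\int_{\Omega_l}\frac{|\det K|+2L\|\adj K\|}{|\det S|}\,d\mu .
\end{equation}

Let $R'$ have rank at most $m+1$ and norm at most $2L$. The singular values of
$S$ are the gaps $|\lambda_j(\mu)-\lambda_l(\mu)|$, $j\ne l$. Weyl's inequality
$|\det(I+M)|\le\prod_j(1+s_j(M))$, with $s_j$ the singular values, shows that
$|\det(I+S^{-1}R')|$ is at most the product of $1+2L/a$ over the $m+1$ smallest
gaps $a$ (over all gaps, if there are fewer). As
$1+2L/a\le(1+2L/w)\max\{1,w/a\}$, we obtain
\[
|\det(S+R')|\le(1+2L/w)^{m+1}\,\phi_l(H(\mu);w)\,|\det S| .
\]
For suitable unit vectors $y,z$ we have $\|\adj K\|=|\det(K+yz\T)-\det K|$.
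Taking $R'=R$ and $R'=R+yz\T$ bounds the integrand in \eqref{eq:area} by
$5L(1+2L/w)^{m+1}\phi_l(H(\mu);w)$. Sum over $l\le k$ and apply
Lemma~\ref{lem:Phi}. The last statement follows from Markov's inequality and
$\kappa(\lambda)\ge1$.
\end{proof}

\section{Backward error}\label{sec:back}

We now compute the eigenpairs of Theorem~\ref{thm:regular}. By
\cite[Section~4]{source}, for a unit vector $x$ the residual norm
$\|A(x)x-\hat\lambda x\|$ is the spectral norm of the smallest symmetric change
of $A_0$ that makes $(\hat\lambda,x)$ an eigenpair. We call it the backward
error. We work in exact real arithmetic, with access to uniform and normal
random numbers, to values of $f$, and to a solver for linear symmetric
eigenvalue problems. Derivatives of $f$ are not used.

An individual eigenvector of $H(\mu)$ can turn arbitrarily fast as $\mu$ varies.
We therefore search in the invariant subspaces of small eigenvalue clusters, of
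radius
\[
s=\bigl(w/(1000d)\bigr)^2 .
\]

\begin{lemma}\label{lem:cluster}
With probability at least $7/8$, for all $\mu\in\cC$ and $l\le k$, at most
$\min\{2m,d\}$ eigenvalues of $H(\mu)$ lie within $s$ of $\lambda_l(\mu)$.
\end{lemma}

\begin{proof}
These eigenvalues have low indices, so there are at most $d$. Suppose that $2m$
of them have indices other than $l$. Then $\Phi(\mu')\ge(w/(3s))^{2m}$ for all
$\mu'\in\cC$ within $s$ of $\mu$. This set has volume at least $s^m$, so
\[
\int_\cC\Phi\ge\Bigl(\frac{w^2}{9s}\Bigr)^m=\Bigl(\frac{10^6d^2}{9}\Bigr)^m
>8\cdot4^m\cdot1600d^2 .
\]
By Lemma~\ref{lem:Phi} and Markov's inequality, this has probability at most
$1/8$.
\end{proof}

\begin{algorithm}\label{alg}
Given $k$, $\varepsilon$ and $0<\tau\le1/2$, draw $E$ as in
Definition~\ref{def:E}. Set $X=\{e_1\}$ and $\rho=2$. While $\rho>\tau$, do the
following.
\begin{enumerate}
\item Put $\eta=\rho/(8\beta)$, $a=\eta/(14L)$ and $h=sa/2$.
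\item For each $x\in X$, take a grid in the box
$\{\mu\in\cC:|\mu-f(x)-\xi|\le L\rho\}$ that comes within $h$ of all its points.
For each grid point $\mu$ and each $l\le k$, let $\Pi$ be the spectral projector
of $H(\mu)$ for the eigenvalues within $s$ of $\lambda_l(\mu)$.
\item For each such $x$ and $\Pi$, take a cubic grid in the range of $\Pi$ that
comes within $a$ of all points of the ball of radius $\rho$ about $\Pi x$ in
that range. For each nonzero grid point $z$, form the candidate $y=z/\|z\|$.
\item Discard the candidates with $r(y)>\eta$. Among the others, greedily choose
a maximal subset with mutual distances greater than $\rho/4$. Replace $X$ by
this subset and $\rho$ by $\rho/2$.
\end{enumerate}
Return $E$ and the pairs $(\hat\lambda,x)$, $x\in X$, where
$\hat\lambda=\lambda_l(\tilde A(x))$ attains the minimum in $r(x)$.
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
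Assume \eqref{eq:terms} and \eqref{eq:scaling}. The output of
Algorithm~\ref{alg} always satisfies $\|E\|\le\varepsilon$ and the following.
\begin{enumerate}
\item[(a)] Each returned pair has backward error at most $\tau$ for the problem
with matrix $A(v)+E$, and at most $\varepsilon+\tau$ for the original problem.
\item[(b)] For every eigenpair $(\lambda,v)$ of the perturbed problem on the
branches $1,\dots,k$, some returned pair has $\dist(x,v)\le\tau$ and
$|\hat\lambda-\lambda|\le3L\tau$.
\end{enumerate}
With probability at least $1/2$, the following hold as well.
\begin{enumerate}
\item[(c)] The eigenpairs in (b) are simple. Their number, their condition
numbers and the number of returned pairs are at most $\Lambda^{Cm}$.
\item[(d)] The algorithm uses at most $\Lambda^{Cm}\log(1/\tau)$ evaluations of
$f$ and linear symmetric eigenvalue problems of order $n$, and at most
$n^2\Lambda^{Cm}\log^2(1/\tau)$ further operations.
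\end{enumerate}
\end{theorem}

\begin{proof}
The last pass starts with $\rho\le2\tau$, so it uses $\eta\le\tau$. This gives
(a).

For (b), we show by induction that $\dist(v,X)\le\rho$. Initially this is clear.
Suppose that $\|v-x\|\le\rho$ with $x\in X$, and that $v$ lies on branch
$l\le k$. Step~2 considers a point $\mu$ within $h$ of $f(v)+\xi$. Put
$M=H(\mu)-\lambda_l(\mu)I$. By \eqref{eq:lip}, $\|Mv\|\le2h=sa$, and hence
$\|v-\Pi v\|\le a$. Step~3 considers a point $z$ with $\|z-\Pi v\|\le a$. Then
$\|z-v\|\le2a$, so $\|z\|\ge1/2$ and $\|y-v\|\le4a$. Moreover,
\[
\|My\|\le2\bigl(\|M\Pi v\|+s\|z-\Pi v\|\bigr)\le4sa,\qquad
|f(y)+\xi-\mu|\le4La+h .
\]
By \eqref{eq:lip} again, $r(y)\le4sa+8La+2h\le\eta$. The candidate $y$ thus
survives the residual test, and the new set $X$ has a point within
$4a+\rho/4\le\rho/2$ of $v$. This completes the induction. For the final $x$,
symmetry gives
\[
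|\hat\lambda-\lambda|\,|v\T x|\le\|\tilde A(x)-\tilde A(v)\|+r(x)\le2L\tau ,
\]
and $|v\T x|\ge7/8$. This proves (b).

In each pass, $\eta$ is not random, $\eta\le\delta/6$ and $\rho/4=2\beta\eta$.
The new set $X$ therefore has at most $\mathcal N(\eta)$ elements. There are at
most $2+\log_2(1/\tau)$ passes. By Lemma~\ref{lem:packing} and Markov's
inequality, each of the following has probability at least $7/8$: the last set
has size at most $\Lambda^{Cm}$, and the sizes of all sets add up to at most
$\Lambda^{Cm}\log(1/\tau)$. With probability at least $1/2$, both hold together
with the conclusions of Theorem~\ref{thm:regular} and Lemma~\ref{lem:cluster}.
This gives (c).

On the same event, each $x\in X$ generates at most
\[
k\,(1+L\rho/h)^m\,(1+\sqrt d\,\rho/a)^{2m}\le\Lambda^{Cm}
\]
candidates, since $\rho/a=112L\beta$ and $\rho/h=224L\beta/s$. Each grid point
$\mu$ and each candidate needs one eigenvalue problem, at most one evaluation of
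$f$, and $O((m+d)n^2)$ other operations. Constructing $U$ takes
$\lceil2/\delta\rceil^m$ eigenvalue problems and an orthogonalization. The
greedy selection compares each candidate with at most all members of the new
set, at cost $O(n)$ per comparison. Adding these costs gives (d).
\end{proof}

\begin{remark}[Scope]
Completeness in (b) refers to the perturbed problem, and
Section~\ref{sec:oracle} shows that this is unavoidable. The list may also
contain pairs that only have a small backward error. It can be empty, since
\eqref{eq:nepv} need not have a real solution. It is nonempty when $k=n$ is odd,
because a tangent vector field on an even-dimensional sphere has a zero.
\end{remark}

\begin{remark}[Pseudospectra]
Let $k=n$ and $0<\eta\le\delta/12$. The real $\eta$-pseudospectrum of the
perturbed problem consists of those $\lambda$ with
$\|\tilde A(x)x-\lambda x\|\le\eta$ for some unit $x$. Such a $\lambda$ is
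within $\eta$ of an eigenvalue of $\tilde A(x)$, and $r(x)\le2\eta$. Comparing
$x$ with a maximal separated set shows that $n\,\mathcal N(2\eta)$ intervals of
radius $(1+4L\beta)\eta$ cover the pseudospectrum. Its expected length is
therefore at most $\Lambda^{Cm}\eta$. This is linear in $\eta$, in contrast to
the square-root behavior at the bifurcations in \cite[Section~5.2]{source}.
\end{remark}

\section{Illustrations}\label{sec:examples}

\subsection{The discrete Gross--Pitaevskii equation}

Let $A(v)=A_0+b\diag(v_1^2,\dots,v_n^2)$ for unit $v$, with $b\ne0$. This
problem has $n$ nonlinear terms. For $A_0=0$ it has $(3^n-1)/2$ eigenpairs,
given by the nonzero vectors in $\{-1,0,1\}^n$. Here
$J(v)-A(v)=2b\diag(v_i^2)(I-vv\T)$, so $\nu\le2|b|$. Also
$\Ex\max_iG_{ii}\le2\sqrt{\log n}$. By \eqref{eq:Wills}, Theorem~\ref{thm:gauss}
holds with
\[
\Gamma\le\exp\Bigl(\frac{|b|}{\sigma}\bigl(56+\sqrt{\log n}\bigr)\Bigr)
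\]
for every symmetric $A_0$. For fixed $b/\sigma$, the expected number of
eigenpairs and the expected sum of their eigenvalue condition numbers are at
most $n^{1+o(1)}$. For $\sigma=\varepsilon/\sqrt n$, the perturbation has
expected spectral norm $O(\varepsilon)$. With $b/\varepsilon$ fixed, both
quantities are then at most $\exp(O(\sqrt{n\log n}))$.

\subsection{The exponent must grow with the number of terms}

Let $n=m+1$, index the coordinates from $0$, and suppose that
$a=2m\varepsilon\le1$. Take $A_0=0$ and
\[
A_i=\frac{e_0e_i\T+e_ie_0\T}{m},\qquad
f_i(v)=a\sin\Bigl(\frac La\,\frac{v_0v_i}{v\T v}\Bigr).
\]
Then \eqref{eq:scaling} holds. We claim that, if $L>16m^{3/2}\varepsilon$,
\emph{every} perturbation with $\|E\|\le\varepsilon$ leaves at least
\[
\Bigl(\frac{L}{8m^{3/2}\varepsilon}-2\Bigr)^m
\]
eigenpairs.

Let $v=(1,y)$ with $\|y\|\le1/2$. Its normalization is an eigenvector exactly
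when $[-y,I](A(v)+E)v=0$, that is, when
\[
f(v)=-m\,(I-yy\T)^{-1}[-y,I]Ev .
\]
The right side has norm at most $m\cdot\frac43\cdot\frac54\varepsilon<a$. The
map $y\mapsto x=y/(1+\|y\|^2)$ is a homeomorphism onto the ball $\|x\|\le2/5$,
and $f_i=a\sin(Lx_i/a)$. This ball contains a cube of side $4/(5\sqrt m)$. Each
side contains at least $L/(8m^{3/2}\varepsilon)-2$ intervals between consecutive
extrema of the sine. By the Poincar\'e--Miranda theorem, each product of such
intervals has a solution in its interior. This proves the claim. For $k=n$, the
exponent $O(m)$ in Theorem~\ref{thm:regular} is therefore optimal up to a
constant factor.

\subsection{The unperturbed problem is intractable}\label{sec:oracle}

Let $A(v)=f(v)I$, so that $m=1$ and the eigenvalues are the values of $f$. Fix a
smooth $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,1/4]$ and $\psi(1)=1$. Compare
$f=0$ with $f_z(v)=\psi((z\T v)^2/v\T v)$, where $z$ is a unit vector. All these
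problems satisfy \eqref{eq:scaling} with an absolute constant $L$. The
eigenvalue backward error $\min_{\|v\|=1}\|A(v)v-\lambda v\|$ at $\lambda=1$
equals $1$ for $f=0$ and $0$ for $f_z$.

Let $z$ be uniformly random. For a fixed unit $v$, the spherical cap bound shows
that $f_z$ vanishes near $v$ except with probability at most $2e^{-n/8}$. An
algorithm making at most $N$ evaluations of $f$ and its derivatives thus behaves
differently on $f_z$ and on $0$ with probability at most $2Ne^{-n/8}$. To
distinguish the cases with error probability at most $1/3$, even a randomized
algorithm needs
\[
N\ge e^{n/8}/6 .
\]
So both the spectrum of the given problem and the eigenvalue backward error need
exponentially many evaluations at any absolute accuracy below $1/2$. For
functions accessed through evaluations, this confirms the intractability
suspected in \cite{source}. By Theorem~\ref{thm:algorithm}, polynomially many
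evaluations suffice for a nearby problem.

\section{Conclusions and outlook}\label{sec:outlook}

For a fixed number of nonlinear terms, the three features of the linear
symmetric problem recalled in the introduction survive up to polynomial factors,
once a small backward error is accepted. A nearby problem has few eigenpairs,
all of them are well conditioned, and all can be computed. On a fixed number of
lowest branches, the bounds depend neither on the dimension nor on the norm of
the linear part.

Several questions remain. Algorithm~\ref{alg} establishes a complexity bound,
but its constants are too large for practical use, and we have not analyzed
rounding errors. The dimension-independent bound has the form
$(kL)^{O(m)}(2/\varepsilon)^{O(m^2)}$, while our lower bound has exponent $m$.
We do not know which is closer to the truth. Theorem~\ref{thm:tail} compares two
expectations, and leaves open whether an arbitrary perturbed problem that has
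eigenpairs is likely to have a well conditioned one. Finally, complex Hermitian
problems and the subspace formulation used in electronic structure calculations
are not covered here.

\begin{thebibliography}{99}\small

\bibitem{APSSS} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis, and S.~Sodin,
\emph{Matrix regularizing effects of Gaussian perturbations},
Commun. Contemp. Math., 19 (2017).

\bibitem{ABBCS} D.~Armentano, C.~Beltr\'an, P.~B\"urgisser, F.~Cucker, and
M.~Shub, \emph{A stable, polynomial-time algorithm for the eigenpair problem},
J. Eur. Math. Soc., 20 (2018).

\bibitem{ABC} A.~Auffinger, G.~Ben Arous, and J.~\v Cern\'y,
\emph{Random matrices and complexity of spin glasses},
Comm. Pure Appl. Math., 66 (2013).

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava,
\emph{Pseudospectral shattering, the sign function, and diagonalization in
nearly matrix multiplication time}, Found. Comput. Math., 23 (2023).

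\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava,
\emph{Gaussian regularization of the pseudospectrum and Davies' conjecture},
Comm. Pure Appl. Math., 74 (2021).

\bibitem{CJB} Y.~Cai, Z.~Jia, and Z.-J.~Bai, \emph{Perturbation analysis of an
eigenvector-dependent nonlinear eigenvalue problem with applications},
BIT, 60 (2020).

\bibitem{CZBL} Y.~Cai, L.-H.~Zhang, Z.~Bai, and R.-C.~Li, \emph{On an
eigenvector-dependent nonlinear eigenvalue problem},
SIAM J. Matrix Anal. Appl., 39 (2018).

\bibitem{CJMU} R.~Claes, E.~Jarlebring, K.~Meerbergen, and P.~Upadhyaya,
\emph{Linearizable eigenvector nonlinearities},
SIAM J. Matrix Anal. Appl., 43 (2022).

\bibitem{CMT} R.~Claes, K.~Meerbergen, and S.~Telen, \emph{Contour integration
for eigenvector nonlinearities}, SIAM J. Matrix Anal. Appl., 44 (2023).

\bibitem{Davies} E.~B.~Davies, \emph{Approximate diagonalization},
SIAM J. Matrix Anal. Appl., 29 (2007).

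\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{GLRSZ} I.~Gershenzon, B.~Lacroix-A-Chez-Toine, O.~Raz, E.~Subag, and
O.~Zeitouni, \emph{On-site potential creates complexity in systems with
disordered coupling}, arXiv:2206.10554, 2022.

\bibitem{JMM} V.~Janssens, K.~Meerbergen, and W.~Michiels, \emph{Linearizing a
nonlinear eigenvalue problem with quadratic rational eigenvector
nonlinearities}, arXiv:2510.02900, 2025.

\bibitem{JL} E.~Jarlebring and V.~P.~Lithell, \emph{From eigenvector
nonlinearities with quadratic structure to eigenvalue nonlinearities with
algebraic structure}, BIT, 66 (2026).

\bibitem{Kane} D.~M.~Kane, \emph{The Gaussian surface area and noise sensitivity
of degree-$d$ polynomial threshold functions}, Comput. Complexity, 20 (2011).

\bibitem{source} V.~P.~Lithell, V.~Janssens, E.~Jarlebring, K.~Meerbergen, and
W.~Michiels, \emph{Conditioning and backward errors for nonlinear eigenvalue
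problems with eigenvector nonlinearities}, arXiv preprint, May 2026.

\bibitem{LWB} D.~Lu, T.~Werner, and Z.~Bai, \emph{Anderson acceleration of SCF
iteration and Newton's method for solving nonlinear eigenvector problems},
arXiv:2611.22819, 2026.

\bibitem{McMullen} P.~McMullen, \emph{Inequalities between intrinsic volumes},
Monatsh. Math., 111 (1991).

\bibitem{SST} A.~Sankar, D.~A.~Spielman, and S.-H.~Teng, \emph{Smoothed analysis
of the condition numbers and growth factors of matrices},
SIAM J. Matrix Anal. Appl., 28 (2006).

\bibitem{SK} P.~Sirkovi\'c and D.~Kressner, \emph{Subspace acceleration for
large-scale parameter-dependent Hermitian eigenproblems},
SIAM J. Matrix Anal. Appl., 37 (2016).

\bibitem{Vitale} R.~A.~Vitale, \emph{The Wills functional and Gaussian
processes}, Ann. Probab., 24 (1996).

\bibitem{Yomdin} Y.~Yomdin, \emph{The geometry of critical and near-critical
values of differentiable mappings}, Math. Ann., 264 (1983).

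\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed.,
Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
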